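# How Many Averages Does a Robust Gradient Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordinary gradient in $p$ dimensions consists of $p$ sample averages. The robust gradient estimator of Prasad, Suggala, Balakrishnan and Ravikumar computes about $p^2$ averages, and its error bound carries a factor $\sqrt{\log p}$. We ask whether either cost is necessary. For Gaussian data at contamination level $\epsilon$, we show that the smallest bias attainable from $m$ averages is $\epsilon p/\sqrt m$, up to logarithmic factors, whenever $p\lesssim m\le p^2$ and this quantity is at most one. The lower bound allows exact averages of arbitrary, adaptively chosen functions, and it covers estimating equations with arbitrary nuisance parameters. Dimension-free robustness therefore needs nearly $p^2$ equations, and the same holds in linear and logistic regression. We also show that the recursive SVD estimator really does lose $\sqrt{\log p}$. A new deterministic estimator removes this factor and attains the optimal rate under contamination and heavy tails, at the arithmetic cost of a constant number of SVDs.

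## 1 Introduction

Classical robust estimators of a $p$-dimensional parameter solve about $p$ estimating equations, and their bias under contamination grows with $p$. Prasad et al. [1] avoid most of this growth by running gradient descent with a robust estimate of each gradient. Their estimator for the Huber model is the recursive SVD of Lai, Rao and Vempala [2], which begins by computing the full covariance matrix of the gradients.

Their method thus changes two things at once. It makes the gradient robust instead of the loss, and it spends order $p^2$ averages on a vector with $p$ coordinates. It is natural to ask whether the second change is needed. Could well-chosen score functions, or a moderate number of nuisance parameters, give the same protection more cheaply? If not, can $O(p^2)$ averages at least remove the remaining factor $\sqrt{\log p}$? We answer both questions.

1. **The cost of robustness.** An estimator determined by $m$ equations amplifies contamination by the factor $p/\sqrt m$, up to logarithms, and this factor is attainable. The lower bound assumes no smoothness, convexity or equivariance. It rests on a sharp inequality for low-rank kernels that dominate the absolute inner product.
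2. **The logarithm.** The bound of order $\sqrt{\epsilon\log p}$ for the recursive SVD is attained on a contaminated Gaussian with condition number two.
3. **A new estimator.** We replace hard projections by soft ones. The resulting estimator has error $O(\sqrt\epsilon)$, needs only second moments, does not need to know their scale, and uses $O(p^2)$ averages in total.

### 1.1 Related Work

For estimators with an influence function, the gross-error sensitivity at the Gaussian model is at least of order $\sqrt p$ [3, 4]. Prasad, Balakrishnan and Ravikumar [5] prove dimension-dependent bias for convex M-estimators. Statistical query bounds [6] rely on the answers being perturbed, whereas our averages are exact. We know of no earlier bound that relates the bias at a given contamination level to a growing number of equations.

Dimension-free error is attained by filtering [7], and the optimal heavy-tailed rate is also known to be attainable efficiently [8, 9]. Those rates are not new here. The best deterministic implementations that we know of recompute a full covariance matrix polylogarithmically many times, as in the unsketched form of [10]. Random sketches give nearly linear running time [10]. Our lower bound shows that no deterministic method based on averages can match this.

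Several ingredients are borrowed. The lower bound uses Pisier's approximation of the linear Hermite projection [11], a volume argument in the style of Rogers and Shephard [12], and Hermite estimates like those in [6]. The estimator uses the downweighting principle of filtering [7, 10]. Its shrinkage resembles Frequent Directions [13], and its matrix update is the block form of the symmetric rank-one quasi-Newton update [14].

### 1.2 Outline

Section 2 defines estimating systems and Section 3 describes the two gradient estimators. Section 4 states the main results, and Sections 5 and 6 give their consequences for risk minimization. Section 7 discusses limitations. All proofs are in the Appendix.

## 2 Background and Problem Setup

We write $c,C$ for positive universal constants, $\gamma_\mu=N(\mu,I_p)$, $\gamma=\gamma_0$ and $Ff=\int f\,dF$. A finite measure $H$ has mass $|H|$, barycenter $\mu_H$ and unnormalized scatter
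$$S(H)=\int(z-\mu_H)(z-\mu_H)^T\,dH .$$
If $H\le H'$, then $S(H)\preceq S(H')$. Throughout, $0<\epsilon\le1/10$.

### 2.1 Robust Estimation

Robust gradient descent minimizes a risk $\mathcal R$ over a closed convex set $\Theta$ through the updates $\theta^{t+1}=\mathcal P_\Theta(\theta^t-\eta g(\theta^t))$. Here $g(\theta)$ is a robust mean of the sample gradients. For the loss $\frac12\|\theta-z\|^2$, gradient estimation is exactly mean estimation, so we study means first.

In Huber's model we observe $F=(1-\epsilon)P+\epsilon Q$ with $Q$ arbitrary. In the total variation model we observe any $F$ with $\mathrm{TV}(F,P)\le\epsilon$.

### 2.2 Estimating Systems

**Definition 1.** An *estimating system with $m$ equations* is a family of pairs $(\Psi_\xi,T_\xi)$ indexed by an arbitrary set. Each $\Psi_\xi$ is a measurable $\mathbb R^m$-valued function of one observation, and $T_\xi\in\mathbb R^p$ is the associated estimate. An index $\xi$ is a *root* at $F$ if $\Psi_\xi$ is $F$-integrable and $F\Psi_\xi=0$.

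We require a root to exist at every $F$ within total variation $\epsilon$ of the model. In the Gaussian location model, the *bias* of the system is
$$\sup\{\|T_\xi-\mu\|:\ \mathrm{TV}(F,\gamma_\mu)\le\epsilon,\ \xi\text{ is a root at }F\}.$$
Let $\mathsf B(m,p,\epsilon)$ be the infimum of the bias over all systems with $m$ equations.

### 2.3 Illustrative Examples

**M-estimators.** Take $\xi$ to consist of the parameter and any nuisance parameters, and take $\Psi_\xi$ to be the gradient of the loss. The roots are the stationary points. For a convex loss they are the minimizers.

**Adaptive algorithms.** Suppose that a deterministic algorithm computes $m$ exact averages $a_i=Ff_i$, choosing each $f_i$ after seeing the earlier answers. Take $\xi$ to be its transcript and $\Psi_\xi=(f_i-a_i)_{i\le m}$. A quantile costs two equations, which record the masses on its two sides. Solving a scalar equation in an average costs one.

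## 3 Gradient Estimation via Dimension Halving

In this section $p\ge2$ is a power of two, which can be arranged by appending zero coordinates.

### 3.1 The Recursive SVD

We use the population form of Algorithm 2 of [1]. As in the proof of Lemma 1 there, each level receives fresh data. Start from $V_0=\mathbb R^p$. At level $k$, project $F$ onto the subspace $V_k$, of dimension $p_k=p2^{-k}$, and proceed as follows.

1. In each coordinate, take the mean over a shortest interval of mass at least $(1-\epsilon)^2$. This defines a center.
2. Condition on the smallest ball about this center with mass at least $(1-\epsilon)^2$.
3. Take the top $p_k/2$ eigenvectors of the conditional covariance as the basis of $V_{k+1}$. On $V_k\cap V_{k+1}^\perp$, output the conditional mean.

In dimension one, the output is the center.

### 3.2 Soft Halving

The recursive SVD never revisits a discarded direction. Our estimator instead maintains an upper bound $A$ on the whole scatter matrix, and refines it in fewer directions at each level.

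For $M=\sum_j m_ju_ju_j^T\succeq0$ with orthonormal $u_j$, let $c_j$ be an $F$-median of $\langle u_j,z\rangle$. Define the score
$$q_M(z)=\sum_j m_j(\langle u_j,z\rangle-c_j)^2 .$$

**Algorithm 1: SoftHalving$(F,\epsilon)$**

1. Let $t_0$ be a $(1-2\epsilon)$-quantile of $q_I$. Set $w_0=\mathbb 1\{q_I\le t_0\}$ and $A_0=S(w_0F)$. If $A_0=0$, return $\mu_{w_0F}$.
2. For $r_0=p/2,p/4,\dots,1$, perform the following run.
   - Set $s=\operatorname{tr}(A_0)/r_0$, $w=w_0$ and $A=A_0$.
   - For $r=r_0,r_0/2,\dots,2$ (no steps if $r_0=1$):
     - **(a)** Let $\lambda_1\ge\dots\ge\lambda_r$ and $U=(u_1,\dots,u_r)$ be the top eigenpairs of $A$. With the convention $0/0=0$, set
     $$M=\sum_{j\le r}\Big(1-\frac{\lambda_r}{\lambda_j}\Big)u_ju_j^T,\qquad \bar A=\lambda_rI+\sum_{j\le r}(\lambda_j-\lambda_r)u_ju_j^T .$$
     - **(b)** If $F(wq_M)>\frac s2\operatorname{tr}M$, replace $w$ by $w(1-tq_M)_+$, with $t>0$ chosen to give equality.
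     - **(c)** With $R=\bar A-S(wF)$, set $A=\bar A-RU(U^TRU)^{+}U^TR$.
   - If $F(w_0-w)\le2\epsilon$, return $\mu_{wF}$.

Step (c) needs only the product $S(wF)U$, which takes $O(pr)$ averages. The full scatter matrix is computed once.

## 4 Theoretical Results

### 4.1 A Lower Bound for All Estimating Systems

Our main result says that any $m$ averages leave room to hide a shift of the mean.

**Theorem 1.** *Let $p\ge4$ and $p\le m\le p^2$, and set*
$$u=\frac{\epsilon\,p}{\sqrt m\,\log^2p}.$$
*For every $\gamma$-integrable $\Psi:\mathbb R^p\to\mathbb R^m$ and every $0<r\le c\min\{u,u^{1/3}\}$, there are a vector $\mu$ and a distribution $F\ll\gamma$ such that*
$$r/4\le\|\mu\|\le r,\qquad \mathrm{TV}(F,\gamma_\mu)\le\epsilon,\qquad F\Psi=\gamma\Psi .$$

### 4.2 General Analysis of Soft Halving

We count real arithmetic operations and charge $O(d^3)$ for diagonalizing a symmetric $d\times d$ matrix.

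**Theorem 2.** *Suppose that some measure $G\le F$ has $|G|\ge1-\epsilon$ and $S(G)\preceq\sigma^2I$. Then Algorithm 1, which is not given $\sigma$, returns $\widehat\mu$ with*
$$\|\widehat\mu-\mu_G\|\le16\,\sigma\sqrt\epsilon .$$
*It uses $O(p^2)$ equations. On $n$ data points it can be run in $O(np\min\{n,p\})$ operations.*

A Gaussian variant of Algorithm 1, applied to blocks of coordinates, matches Theorem 1.

**Theorem 3 (Minimax bias).** *For $Cp\le m\le p^2$,*
$$c\min\{u,u^{1/3}\}\ \le\ \mathsf B(m,p,\epsilon)\ \le\ C\,\frac{\epsilon\,p}{\sqrt m}\sqrt{\log(1/\epsilon)} .$$
*The upper bound is attained by a deterministic adaptive algorithm.*

The two sides agree up to logarithmic factors whenever $u\le1$. At $m\asymp p$ they give the classical order $\epsilon\sqrt p$. For fixed $\epsilon$, the bias can stay bounded as $p\to\infty$ only if $m\gtrsim p^2/\log^4p$. The quadratic cost of the estimator in [1] is therefore necessary.

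### 4.3 General Analysis of the Recursive SVD

**Theorem 4.** *Fix $\epsilon$ and let $p$ be a sufficiently large power of two. There are a matrix $\frac12I\preceq\Sigma\preceq I$ and a distribution $Q$ such that the recursive SVD, applied to $(1-\epsilon)N(0,\Sigma)+\epsilon Q$, returns $\widehat\mu$ with*
$$\|\widehat\mu\|\ge\tfrac19\sqrt{\epsilon\log_2p},$$
*however ties are broken.*

Half of the outliers sit at one point, which is displaced along about $\log p$ directions. The others form symmetric pairs, each of which gives one of these directions a large variance. One pair is removed at each level. Its direction then looks clean and is discarded, together with a bias of order $\sqrt\epsilon$.

## 5 Consequences for Estimation under Contamination

### 5.1 Linear and Logistic Regression

**Corollary 1.** *Let $4\le p\le m<p^2$. Under total variation contamination $\epsilon$, every estimating system for $\theta^*$ with $m$ equations has bias at least:*

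- *(a) $c\min\{u,1\}$ in logistic regression, even if $\|\theta^*\|\le2$ and the covariates are a centered mixture of two Gaussians with covariance between $I$ and $2I$;*
- *(b) $c\min\{u,1\}/\sqrt{\log(1/\epsilon)}$ in linear regression, even if the covariates are centered Gaussian with covariance between $I$ and $2I$, and the noise is independent Gaussian with variance in $[\frac12,1]$.*

Here $m$ counts the equations used by the entire procedure. Robust gradient descent with clipped gradients or coordinatewise medians uses $O(p)$ equations per step. To have error $O(\sqrt\epsilon)$ at a small fixed $\epsilon$, it would need at least of order $p/\log^4p$ steps, whatever the loss and step sizes.

### 5.2 Exponential Families

Consider the family $N(\Sigma\theta,\Sigma)$ with $\theta^*=0$, and take $\Sigma$ and $Q$ from Theorem 4. The sample gradient is $\Sigma\theta-z$. With equivariant tie-breaking, the recursive SVD returns $\Sigma\theta-\widehat\mu$. Robust gradient descent therefore converges to $\Sigma^{-1}\widehat\mu$, whose norm is at least $\frac19\sqrt{\epsilon\log_2p}$. The asymptotic exponential-family bound of [1] is thus sharp for their algorithm.

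## 6 Consequences for Heavy-Tailed Estimation

Split $n$ observations into $b=\lceil40\epsilon n+800\log(2/\delta)\rceil$ blocks of size $\lfloor n/b\rfloor$, assuming $b\le n$. Apply Algorithm 1 to the block means with contamination parameter $1/10$.

**Corollary 2.** *Let $P$ have mean $\mu$ and covariance $\Sigma$. In Huber's model, with probability at least $1-\delta$,*
$$\|\widehat\mu-\mu\|\le C\sqrt{\frac{\operatorname{tr}\Sigma}{n}}+C\sqrt{\|\Sigma\|\Big(\epsilon+\frac{\log(2/\delta)}n\Big)} .$$
*Now let $\mathcal R$ be $\tau_\ell$-strongly convex and $\tau_u$-smooth on $\mathbb R^p$, with gradient covariances satisfying $\|\Sigma_\theta\|^{1/2}\le\sigma_0+\sigma_1\|\theta-\theta^*\|$. Run $T$ steps with $\eta=2/(\tau_\ell+\tau_u)$, using this estimator at confidence $\delta/T$ on $\tilde n$ fresh samples per step. Put $\Gamma^2=\epsilon+(p+\log(2T/\delta))/\tilde n$. If $\sigma_1\Gamma\le c\tau_\ell$, then with probability at least $1-\delta$,*
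$$\|\theta^T-\theta^*\|\le\Big(\frac{\tau_u}{\tau_u+\tau_\ell}\Big)^T\|\theta^0-\theta^*\|+\frac{C\sigma_0\Gamma}{\tau_\ell}.$$

## 7 Discussion

The two dimension-dependent costs in [1] are of different kinds. The $p^2$ averages are necessary for any estimating system, up to logarithms. The factor $\sqrt{\log p}$ belongs to one algorithm and can be removed at no extra order of cost.

Theorem 1 has several limitations.

- It concerns asymptotic bias under total variation. It transfers to the setting of [1], because $F$ is a Huber contamination of the normalization of $\min(F,\gamma_\mu)$. That distribution has bounded fourth moments, and its mean is within $C\epsilon\sqrt{\log(1/\epsilon)}$ of $\mu$.
- It treats all roots alike. It therefore does not cover the global minimizer of a non-convex loss.
- It applies to a randomized algorithm only when the contamination may depend on the seed.

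We have not determined the exact logarithmic factors in Theorem 3, nor the order of the bias when $u\gg1$.

## References

1. A. Prasad, A. S. Suggala, S. Balakrishnan and P. Ravikumar. Robust estimation via robust gradient estimation. arXiv:1802.06485, 2018.
2. K. Lai, A. Rao and S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.
3. F. Hampel, E. Ronchetti, P. Rousseeuw and W. Stahel. *Robust Statistics: The Approach Based on Influence Functions*. Wiley, 1986.
4. X. He and D. Simpson. Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.*, 1993.
5. A. Prasad, S. Balakrishnan and P. Ravikumar. A unified approach to robust mean estimation. arXiv:1907.00927, 2019.
6. I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
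7. I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Being robust (in high dimensions) can be practical. *ICML*, 2017.
8. J. Depersin and G. Lecué. Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.*, 2022.
9. I. Diakonikolas, D. Kane and A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*, 2020.
10. Y. Dong, S. Hopkins and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*, 2019.
11. G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge, 1989.
12. C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Arch. Math.*, 1957.
13. E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.
14. J. Nocedal and S. Wright. *Numerical Optimization*. Springer, 2006.
15. S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.

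## Appendix A: Proof of Theorem 1

### A.1 Preliminaries

We use four classical facts [11, 15].

- **Urysohn's inequality.** For a convex set $B\subset\mathbb R^q$ and a standard Gaussian $z$, we have $\mathbb E\sup_{w\in B}\langle z,w\rangle\ge c\,q\operatorname{vol}(B)^{1/q}$.
- **Auerbach's lemma.** A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
- **The Ornstein–Uhlenbeck operators.** For $|\rho|\le1$, the operator $O_\rho$ preserves positivity and Gaussian means. It multiplies the Hermite component of degree $j$ by $\rho^j$.
- **Hypercontractivity.** A Hermite component $h$ of degree $j$ satisfies $\|h\|_a\le(a-1)^{j/2}\|h\|_2$ for $a\ge2$.

A kernel has *rank at most $d$* if it equals $\sum_{i\le d}a_i(g)b_i(z)$ with integrable factors. Below, $g$ and $z$ are independent standard Gaussian vectors.

**Lemma 1.** *Let $J$ be a $q\times q$ matrix and let $d\ge q$. If $\Phi$ has rank at most $d$ and $\Phi(g,z)\ge|\langle z,Jg\rangle|$ almost everywhere, then*
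$$\mathbb E\Phi\ge c\,q^{3/2}d^{-1/2}|\det J|^{1/q}.$$

*Proof.* Let $K$ be the set of nonnegative $f\in\operatorname{span}(b_i)$ with $\gamma f\le2\mathbb E\Phi$. It is compact and convex, it contains $0$, and its dimension is at most $d$.

Choose a power of two $N$ with $(d+1)/q\le N\le4d/q$, and draw independent copies $g_1,\dots,g_N$ of $g$. By Markov's inequality, $\bar\Phi=N^{-1}\sum_j\Phi(g_j,\cdot)$ lies in $K$ with probability at least $1/2$.

Let $h$ be uniform on $2K$. For each $f\in K$, we have $h\in f+K$ with probability at least $2^{-d}$, and in that case $h\ge f$. By Fubini's theorem, some fixed $h\in2K$ satisfies
$$\mathbb P(\bar\Phi\le h\text{ a.e.})\ge2^{-d-1}.$$

Define the closed convex set
$$B=\{w:\ |\langle z,Jw\rangle|\le\sqrt N\,h(z)\text{ for a.e. }z\}.$$
Let $H$ be an $N\times N$ Hadamard matrix. The vectors $w_l=N^{-1/2}\sum_jH_{lj}g_j$ are independent standard Gaussians, and $|\langle z,Jw_l\rangle|\le\sqrt N\,\bar\Phi(z)$. When $\bar\Phi\le h$, they all belong to $B$. Thus $\gamma(B)^N\ge2^{-d-1}$, which gives $\operatorname{vol}(B)\ge\gamma(B)\ge2^{-q}$.

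Using a countable dense subset of $B$, we have $\sup_{w\in B}\langle z,Jw\rangle\le\sqrt Nh(z)$ almost everywhere. Urysohn's inequality for $JB$ now gives
$$c\,q\,|\det J|^{1/q}\le\sqrt N\,\gamma h\le4\sqrt N\,\mathbb E\Phi .\qquad\square$$

We now fix $\Psi$ and write $\ell=\log p$. Let $V\subset L^1(\gamma)$ be spanned by $1$ and the coordinates of $\Psi$, so that $\dim V\le2m$. Take an Auerbach basis $(f_i)$ of $V$, and set
$$\Omega=\Big\{\sum_i|f_i|\le p^2\Big\},\qquad\bar f=f\mathbb 1_\Omega,\qquad\mathcal K=\{f\in V:\ f\ge0,\ \gamma f\le1\}.$$
Then $\gamma(\Omega^c)\le2m/p^2$, and $0\le\bar f\le p^2$ for every $f\in\mathcal K$.

The Hermite expansion of the likelihood ratio gives
$$(\gamma_\mu-\gamma)\bar f=\sum_{j\ge1}\frac{\langle T_j(f),\mu^{\otimes j}\rangle}{\sqrt{j!}}.\tag{1}$$
Here $T_j(f)$ is a symmetric tensor, linear in $f$, whose Euclidean norm is the $L^2$ norm of the degree-$j$ component of $\bar f$. In particular, $T_1(f)=\gamma(z\bar f)$. Hölder's inequality and hypercontractivity with $a=1+\ell$ give
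$$\|T_j(f)\|\le\ell^{j/2}\|\bar f\|_{a/(a-1)}\le\ell^{j/2}p^{2/a}\le e^2\ell^{j/2}\qquad(f\in\mathcal K).\tag{2}$$

Let $v$ be uniform on the unit sphere, and let $\mathcal D=\{D:\ 0\preceq D\preceq I,\ \operatorname{tr}D\ge p/2\}$.

### A.2 The Linear Term

**Lemma 2.** *Some $D\in\mathcal D$ satisfies $\mathbb E\sup_{f\in\mathcal K}\langle T_1(f),Dv\rangle\le C\ell^2\sqrt m/p$.*

*Proof.* Take any measurable map $g\mapsto f_g\in\mathcal K$. Put $\phi(g,z)=\bar f_g(z)$ and $J=\mathbb E[T_1(f_g)g^T]$. The kernel $\phi$ is nonnegative and has rank at most $2m$. It satisfies $\mathbb E\phi\le1$ and $\|\phi\|_2\le p$. Its Hermite component of degree one in each variable is $\langle z,Jg\rangle$.

*A low-rank majorant.* By Bernstein's inequality, every polynomial $\pi$ of degree at most $k$ satisfies $|\pi'(0)|\le2k\sup_{[-1/2,1/2]}|\pi|$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-\frac12,\frac12]$ with total variation at most $2k$ and
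$$\int\rho^j\,d\nu=\mathbb 1\{j=1\}\qquad(0\le j\le k).$$
Its higher moments are at most $k2^{-k}$ in absolute value.

Write $O_\nu=\int O_\rho\,d\nu(\rho)$. The kernel
$$\mathcal E=\langle z,Jg\rangle-(O_\nu\otimes O_\nu)\phi$$
has $L^2$ norm at most $pk2^{-k}$ and rank at most $2m+p$. For $k=\lceil C\ell\rceil$, its singular value decomposition $\mathcal E=\sum_is_i\alpha_i(g)\beta_i(z)$ therefore has $\sum_is_i\le1$. It follows that
$$|\langle z,Jg\rangle|\le\Phi:=(O_{|\nu|}\otimes O_{|\nu|})\phi+\tfrac12\sum_is_i\big(\alpha_i(g)^2+\beta_i(z)^2\big).$$
The kernel $\Phi$ has rank at most $2m+2$, and $\mathbb E\Phi\le4k^2+1$.

*The eigenvalues of $J$.* Let $q=\lfloor p/2\rfloor$. Let $E$ be spanned by the top $q$ eigenvectors of $(J+J^T)/2$, and let $\lambda$ be the $q$th eigenvalue. If $\lambda>0$, all singular values of the compression of $J$ to $E$ are at least $\lambda$.

Take conditional expectations in the last display given the projections of $g$ and $z$ onto $E$. This does not increase the rank of $\Phi$. Jensen's inequality and Lemma 1 then give $\lambda\le C\ell^2\sqrt m/p^{3/2}$. Hence the projection $D$ onto $E^\perp$ belongs to $\mathcal D$ and satisfies
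$$\operatorname{tr}(DJ)\le C\ell^2\sqrt{m/p}.$$

*A single choice of $D$.* The matrices $J$ obtained in this way form a convex set, and $\mathcal D$ is compact and convex. By the minimax theorem, one $D\in\mathcal D$ satisfies the last bound for all $J$. Finally,
$$\sup_J\operatorname{tr}(DJ)=\mathbb E\sup_{f\in\mathcal K}\langle T_1(f),Dg\rangle .$$
Dividing by $\mathbb E\|g\|\ge c\sqrt p$ proves the lemma. $\square$

### A.3 The Remaining Terms

Fix this $D$ and put $\mu=rDv$. Since $u\le\sqrt p/\ell^2$, the hypothesis on $r$ gives $r\sqrt\ell\le p^{1/4}$.

The tensors $D^{\otimes j}T_j(f)$ lie in a space of dimension at most $2m$. Let $P_j$ be the projection onto it. By (2), the $j$th term of (1) is at most
$$e^2(r\sqrt\ell)^j\,\|P_jv^{\otimes j}\|/\sqrt{j!}$$
in absolute value, uniformly over $\mathcal K$.

**Degree two.** For symmetric $H$ we have $\operatorname{Var}(v^THv)\le2\|H\|_F^2/p^2$. Therefore
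$$\mathbb E\|P_2v^{\otimes2}\|^2\le1/p+4m/p^2\le5m/p^2 .$$
This degree contributes at most $Cr^2\ell\sqrt m/p$ in expectation.

**Higher degrees.** Let $v'$ be an independent copy of $v$. The Cauchy–Schwarz inequality in the Hilbert–Schmidt norm gives
$$\mathbb E\|P_jv^{\otimes j}\|^2\le\big(2m\,\mathbb E\langle v,v'\rangle^{2j}\big)^{1/2}\le\big(2m\,2^jj!/p^j\big)^{1/2}.$$
Since $m\ge p$, the degrees $j\ge3$ together contribute at most
$$Cm^{1/4}\sum_{j\ge3}\frac{(2^{1/4}r\sqrt\ell\,p^{-1/4})^j}{(j!)^{1/4}}\le\frac{Cm^{1/4}r^3\ell^{3/2}}{p^{3/4}}\le Cr^3\ell^{3/2}\frac{\sqrt m}p .$$

**The set $\Omega^c$.** We claim that
$$\mathbb E\,(\gamma_\mu-\gamma)_+(\Omega^c)\le2r\sqrt{\gamma(\Omega^c)}\le Cr\sqrt m/p .$$
For $r\le1$, this follows from the Cauchy–Schwarz inequality and $\chi^2(\gamma_\mu,\gamma)\le e^{r^2}-1$. For $r>1$, apply the same inequality to $\mathbb E\gamma_\mu(\Omega^c)$. The density of $\mathbb E\gamma_\mu$ has squared $L^2(\gamma)$ norm $\mathbb Ee^{\langle\mu,\mu'\rangle}\le e^{r^4/(2p)}\le2$, where $\mu'$ is an independent copy of $\mu$.

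### A.4 Construction of the Contamination

Define the nonnegative random variable
$$X=\sup_{f\in\mathcal K}(\gamma_\mu-\gamma)\bar f+(\gamma_\mu-\gamma)_+(\Omega^c).$$
We have shown that $\mathbb EX\le C\ell^2(r+r^2+r^3)\sqrt m/p$. This is at most $\epsilon/8$ when the constant in the theorem is small enough. Hence $\mathbb P(X>\epsilon/2)\le1/4$.

Also $1\ge\|Dv\|\ge v^TDv$ and $\mathbb E\,v^TDv\ge1/2$, so $\mathbb P(\|Dv\|\ge1/4)\ge1/3$. We can therefore fix $v$ with $X\le\epsilon/2$ and $\|\mu\|\ge r/4$.

Let $\widetilde\gamma=\mathbb 1_\Omega\gamma_\mu+\mathbb 1_{\Omega^c}\gamma$. On $V$, define the linear functional
$$\Lambda f=\gamma f-(1-\epsilon/2)\,\widetilde\gamma f .$$
If $f\ge0$ and $\gamma f=1$, then $\Lambda f\ge1-(1-\epsilon/2)(1+\epsilon/2)>0$.

Consider the convex cone of functionals $f\mapsto\gamma(hf)$ with $h$ bounded and nonnegative. Its dual cone consists of the nonnegative elements of $V$. A functional that is strictly positive on all nonzero elements of the dual cone lies in the interior of the original cone. Thus $\Lambda f=\gamma(hf)$ for one such $h$.

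Set $F=(1-\epsilon/2)\widetilde\gamma+h\gamma$. Every $f\in V$ is $F$-integrable and satisfies $Ff=\gamma f$. Taking $f=1$ shows that $F$ is a probability measure. Finally,
$$|\min(F,\gamma_\mu)|\ge(1-\epsilon/2)(1-X)\ge1-\epsilon,$$
so $\mathrm{TV}(F,\gamma_\mu)\le\epsilon$. $\square$

## Appendix B: Proof of Theorem 2

Let $\operatorname{av}_r(A)$ denote the average of the $r$ largest eigenvalues of $A$. The following lemma is the reason that errors do not accumulate across levels.

**Lemma 3.** *Let $A\succeq0$ satisfy $\operatorname{av}_r(A)\le s$, and define $M$ and $\bar A$ by step (a). If $0\preceq A'\preceq\bar A$ and $\operatorname{tr}(MA')\le\frac s2\operatorname{tr}M$, then $\operatorname{av}_{r/2}(A')\le s$.*

*Proof.* If $\lambda_r=0$, then $M=UU^T$ and $\operatorname{tr}A'=\operatorname{tr}(MA')\le sr/2$, which suffices.

Otherwise $I=M+\lambda_r\bar A^{-1}$. Since $A'^{1/2}\bar A^{-1}A'^{1/2}\preceq I$, we obtain
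$$A'\preceq\lambda_rI+A'^{1/2}MA'^{1/2}.$$
By Jensen's inequality, $\operatorname{tr}(M)/r\le1-\lambda_r/s$. Therefore
$$\operatorname{av}_{r/2}(A')\le\lambda_r+\frac2r\operatorname{tr}(MA')\le\lambda_r+s\Big(1-\frac{\lambda_r}s\Big)=s.\qquad\square$$

**Every run ends with $S(wF)\preceq sI$.** We show by induction that $S(wF)\preceq A$ and $\operatorname{av}_r(A)\le s$ at the start of level $r$. Both hold initially by the choice of $s$.

The weights only decrease and $A\preceq\bar A$, so $R\succeq0$ in step (c). The matrix subtracted there is $R^{1/2}\Pi R^{1/2}$, where $\Pi$ projects onto the range of $R^{1/2}U$. Hence the updated matrix $A'$ satisfies
$$S(wF)\preceq A'\preceq\bar A,\qquad A'U=S(wF)U .$$
It follows that $\operatorname{tr}(MA')=\operatorname{tr}(MS(wF))\le F(wq_M)\le\frac s2\operatorname{tr}M$. Lemma 3 completes the induction, and the case $r=1$ is the claim.

**Control of the scores.** Each closed half-line starting at a median has $G$-mass at least $2/5$. Thus $(c_j-\langle u_j,\mu_G\rangle)^2\le\frac52\sigma^2$, and
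$$Gq_M\le4\sigma^2\operatorname{tr}M .\tag{3}$$
Since $G(q_I\ge t_0)\ge\epsilon$, this gives $\epsilon t_0\le4p\sigma^2$. Consequently $\operatorname{tr}A_0\le Gq_I+\epsilon t_0\le8p\sigma^2$.

**Control of the removed mass.** Step (b) removes the weight $w\min\{tq_M,1\}$. Its $G$-mass is at most $t\,Gq_M$. Since $\min\{y,1\}\ge y(1-y)_+$ for $y\ge0$, its $F$-mass is at least $t\frac s2\operatorname{tr}M$.

If $s\ge16\sigma^2$, then by (3) at least half of the removed mass comes from $F-G$. The run then removes mass at most $2\epsilon$ and is accepted. The first run has $s\le16\sigma^2$, the value of $s$ doubles between runs, and the last run is always accepted. Hence the accepted run has $s\le32\sigma^2$.

**Control of the mean.** For measures $H\le H'$, the Cauchy–Schwarz inequality gives
$$|H|\,\|\mu_H-\mu_{H'}\|\le\sqrt{|H'-H|\,\|S(H')\|}.$$
Take $H=wG$. Then $|G-H|\le4\epsilon$, $|wF-H|\le\epsilon$ and $|H|\ge1/2$. Applying the inequality with $H'=G$ and with $H'=wF$ gives
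$$\|\widehat\mu-\mu_G\|\le2(2+\sqrt{32})\,\sigma\sqrt\epsilon\le16\sigma\sqrt\epsilon .$$
The same argument covers a return in step 1.

**Cost.** Step 1 uses $O(p^2)$ equations, and a level of rank $r$ uses $O(pr)$. The ranks, summed over all levels of all runs, total at most $2p$.

On $n$ points, forming and diagonalizing $A_0$ takes $O(np^2+p^3)$ operations. After step (c), the matrix $A-\lambda_rI$ has range in the span of $U$ and $RU$. Its eigenpairs can therefore be found in $O(pr^2)$ operations. Each median, and the root of the monotone piecewise linear equation in step (b), can be found in $O(n)$ operations by selection. The remaining work at that level is $O(npr)$.

The total is $O(np^2+p^3)$. If $p>n$, we first pass to the span of the data at cost $O(n^2p)$. $\square$

## Appendix C: Proof of Theorem 3

**Lower bound.** Take a root $\xi$ at $\gamma$ and apply Theorem 1 to $\Psi_\xi$. Then $\xi$ is also a root at $F$, and $T_\xi$ is at distance at least $\|\mu\|/2$ from either $0$ or $\mu$.

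**Upper bound with $O(p^2)$ equations.** Let $p$ be a power of two. Put $G=\min(F,\gamma_\mu)$, $L=\log(1/\epsilon)$ and $\|y\|_M^2=y^TMy$. Every median $c_j$ is within one of $\langle u_j,\mu\rangle$.

For $M\ne0$, Jensen's inequality gives $\gamma_\mu\exp(\|z-\mu\|_M^2/(4\operatorname{tr}M))\le\sqrt2$. Hence, for a large constant $C_1$, the score
$$q_M^\circ=q_M\,\mathbb 1\{q_M>C_1L\operatorname{tr}M\}$$
satisfies $Gq^\circ_M\le\epsilon\operatorname{tr}M$. Gaussian tail bounds also show that every $H\le\gamma_\mu$ with $|H|\ge1-5\epsilon$ satisfies
$$\|\mu_H-\mu\|\le C\epsilon\sqrt L,\qquad S(H)\succeq(1-\zeta)I,\qquad\text{where }\zeta=C\epsilon L.\tag{4}$$

Perform step 1 and the single run $r_0=p/2$ of Algorithm 1, with two changes:

- Replace each scatter matrix $S$ by $S-(1-\zeta)I$.
- In step (b), use the score $q_M^\circ$ and the target $2\epsilon\operatorname{tr}M$.

As in Appendix B, the run removes mass at most $2\epsilon$. Thus (4) applies to $wG$ throughout, and the shifted scatter matrices are positive semidefinite. After step (b),
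$$\operatorname{tr}(MS(wF))\le F(w\|z-\mu\|_M^2)\le\operatorname{tr}M+(F-G)\big(w(2q_M+2\operatorname{tr}M)\big)\le(1+C\epsilon L)\operatorname{tr}M .$$
The same bound holds for $w_0$ and $M=I$, because $G(q_I\ge t_0)\ge\epsilon$ forces $t_0\le C_1Lp$.

The induction in Appendix B therefore applies with $s=C\epsilon L$. It gives $S(wF)\preceq(1+C\epsilon L)I$ at the end of the run.

Write $H=wG$, $H'=w(F-G)$ and $\Delta=\mu_{H'}-\mu_H$, taking $\Delta=0$ if $H'=0$. Then
$$S(wF)\succeq S(H)+\frac{|H||H'|}{|H|+|H'|}\,\Delta\Delta^T .$$
Together with (4), this gives $|H'|\|\Delta\|^2\le C\epsilon L$. Since $|H'|\le\epsilon$,
$$\|\widehat\mu-\mu\|\le\|\mu_H-\mu\|+2|H'|\|\Delta\|\le C\epsilon\sqrt L .$$

**Upper bound with $m$ equations.** Cover the coordinates by $\lceil p/k\rceil$ blocks of size $k$, where $k\asymp m/p$ is a power of two. Apply the preceding estimator to each block. This uses $O(pk)$ equations, which is at most $m$ for a suitable $k$. The error is at most $C\epsilon\sqrt{Lp/k}$.

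A transcript that is a root at $F$ is a valid execution on $F$. The bound therefore holds for every root. $\square$

## Appendix D: Proof of Theorem 4

Asymptotic notation refers to $p\to\infty$ with $\epsilon$ fixed, uniformly over the levels.

**Construction.** Let $L=\lfloor\frac14\log_2p\rfloor$. Let $U$ be spanned by coordinate vectors $e_0,\dots,e_{L-1}$, and let $\Pi_k$ project onto $\operatorname{span}(e_k,\dots,e_{L-1})$. Take $\Sigma=\frac12I$ on $U$ and $\Sigma=I$ on $U^\perp$. Define
$$a=\frac1{2\sqrt\epsilon}\sum_je_j,\qquad\rho_j^2=\tfrac32p_j,\qquad Q=\tfrac12\delta_a+\frac1{4L}\sum_j(\delta_{\rho_je_j}+\delta_{-\rho_je_j}).$$

We prove the following by induction on $k\le L$.

- We have $V_k=U_k\oplus Z_k$ with $U_k\subset U$ and $Z_k\subset U^\perp$, and every basis vector of $V_k$ lies in one summand.
- The space $U_k$ is the orthogonal complement in $U$ of orthonormal vectors $w_0,\dots,w_{k-1}$ satisfying $\|\Pi_{i+1}w_i\|\le p^{-0.7}$.

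Both statements are clear for $k=0$. Assume them at a level $k<L$, where $p_k\ge p^{3/4}$. The projection $P_k$ onto $U_k$ has the same rank as $\Pi_k$, so
$$\|P_k-\Pi_k\|\le\sqrt L\,p^{-0.7}\le p^{-2/3}.\tag{5}$$

**The center.** Along a basis vector of $Z_k$, the distribution is $(1-\epsilon)N(0,1)+\epsilon\delta_0$. That coordinate of the center is therefore zero.

Along any other basis vector, an interval $[-t,t]$ with $t=O(1)$ has the required mass. A shortest interval must intersect it, so it lies in $[-3t,3t]$. The center $c_k$ thus belongs to $U_k$ and has norm $O(\sqrt L)$.

**The ball.** We have $\epsilon<(1-\epsilon)^2<1-\epsilon$. By concentration of the Gaussian norm, the squared radius is $(1+o(1))p_k$. The ball contains the projection of $a$ and the pairs with $j>k$, and it excludes pair $k$. By (5), the pairs with $j<k$ project to points of norm $O(p^{-1/6})$, and they are retained. No atom lies on the boundary, so the ball has mass exactly $(1-\epsilon)^2$.

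Let $y$ be the $U_k$-component of a Gaussian point. The density of $\chi^2_{\dim Z_k}$ is $O(p_k^{-1/2})$. Hence the probability of retention given $y$ differs from a constant by $O(\|y-c_k\|^2p_k^{-1/2})$. Among retained Gaussian points, $y$ therefore has mean $o(1)$ and second moment $\frac12P_k+o(1)$.

**The eigenvalues.** The retained distribution is invariant under orthogonal transformations of $Z_k$. Its covariance is thus block diagonal, and it is a multiple of the identity on $Z_k$. Gaussian points form at least a $0.87$ fraction of the retained mass, so this multiple lies in $[0.8,1.1]$.

The block on $U_k$ has the form $P_kWP_k+E$. Here $W=\sum_{j>k}W_je_je_j^T$ comes from the pairs with $j>k$, and
$$W_j\ge c\epsilon p^{3/4}/L,\qquad E\succeq0,\qquad\|E\|=O(L).$$
By (5), all but one of the eigenvalues of this block tend to infinity.

Choose a unit vector $w\in U_k$ with $\Pi_{k+1}w=0$. By (5), $w=\pm e_k+O(p^{-2/3})$. The variance along $w$ is at most
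$$\frac12+\frac1{8(1-\epsilon)^2}+o(1)<0.7 .$$
The remaining eigenvalue $\lambda$ is therefore the smallest in $V_k$. Its unit eigenvector $w_k$ is discarded and the rest of $U_k$ is kept. The two blocks have no common eigenvalue, so the new basis is again adapted to the two summands.

**The discarded vector.** We have $P_kWw_k=(\lambda I-E)w_k$, which has norm $O(L)$. Since $Ww_k$ lies in the range of $\Pi_k$, (5) gives $\|Ww_k\|=O(L)$. Hence
$$\|\Pi_{k+1}w_k\|=O(L^2p^{-3/4})\le p^{-0.7}.$$
This completes the induction. It also shows that $w_k=\pm e_k+O(p^{-2/3})$.

**The bias.** The retained pairs cancel in the mean. Therefore
$$|\langle\widehat\mu,w_k\rangle|=\frac{\epsilon\,|\langle a,w_k\rangle|}{2(1-\epsilon)^2}+o(1)=\frac{\sqrt\epsilon}{4(1-\epsilon)^2}+o(1)\ge\frac{\sqrt\epsilon}4 .$$
Summing squares over the $L$ orthonormal vectors $w_k$ gives $\|\widehat\mu\|\ge\frac14\sqrt{\epsilon L}\ge\frac19\sqrt{\epsilon\log_2p}$. $\square$

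## Appendix E: Proof of Corollary 1

We convert an observation $z\sim\gamma_\mu$, with $\|\mu\|\le1$, into a pair $(x,y)$ by a randomized map that does not depend on $\mu$.

**Logistic regression.** Draw a uniform sign $y$ and set $x=yz$. The log-odds of $y$ given $x$ equal $2\langle\mu,x\rangle$, and $x$ has covariance $I+\mu\mu^T$. Thus $\theta^*=2\mu$.

**Linear regression.** Let $L=\sqrt{2\log(4/\epsilon)}$, and draw $y\sim N(0,1)$ and $z'\sim\gamma$. If $|y|\le L$, set $x=(y/L)z+\sqrt{1-y^2/L^2}\,z'$. Otherwise set $x=z'$.

The result is within total variation $\epsilon/2$ of the jointly Gaussian law with $x\mid y\sim N(ya,I)$, where $a=\mu/L$. That law is a linear model with covariance $I+aa^T$, parameter $\theta^*=a/(1+\|a\|^2)$ and noise variance $1/(1+\|a\|^2)$.

**Conclusion.** In either case, take a root $\xi$ at the image of $\gamma$, where $\theta^*=0$. Apply Theorem 1, with contamination $\epsilon/2$ and $r=c\min\{u,1\}$, to the $m+1$ functions
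$$z\mapsto\mathbb E\big[(\Psi_\xi(x,y),\|\Psi_\xi(x,y)\|)\mid z\big].$$
The last function guarantees integrability. Then $\xi$ is also a root at the image of $F$. Randomized maps do not increase total variation, so the bias is at least $\|\theta^*\|/2$. $\square$

## Appendix F: Proof of Corollary 2

This reduction follows [8, 9]. Couple the data to a clean sample. By a Chernoff bound, with probability at least $1-\delta/2$, at most $2\epsilon n+\log(2/\delta)\le b/20$ blocks contain an outlier.

Let $Y_1,\dots,Y_b$ be the clean block means minus $\mu$. Symmetrization and contraction give
$$\mathbb E\sup_{\|v\|\le1}\frac1b\sum_j|\langle v,Y_j\rangle|\le\rho:=\sqrt{2b\|\Sigma\|/n}+2\sqrt{2\operatorname{tr}(\Sigma)/n}.$$
Let $M$ range over positive semidefinite matrices of trace one. For a standard Gaussian $g$, we have $\|y\|_M=\sqrt{\pi/2}\,\mathbb E|\langle M^{1/2}g,y\rangle|$ and $\mathbb E\|M^{1/2}g\|\le1$. Hence
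$$Z=\sup_M\frac1b\,\#\{j:\|Y_j\|_M>60\rho\}$$
has mean at most $1/40$. By the bounded differences inequality, $Z\le1/20$ with probability at least $1-e^{-b/800}\ge1-\delta/2$.

Consider weights $\omega\in[0,1]^b$ that vanish on contaminated blocks and sum to at least $0.9b$. On the two events above, each $M$ admits such weights with $b^{-1}\sum_j\omega_j\|Y_j\|_M^2\le(60\rho)^2$. By the minimax theorem, one choice of weights works for all $M$.

The measure $G=b^{-1}\sum_j\omega_j\delta_{\mu+Y_j}$ then satisfies the hypothesis of Theorem 2 with $\sigma=60\rho$, and $\|\mu_G-\mu\|\le2\sigma$. This proves the first claim.

For the second claim, the proof of Theorem 1 in [1] gives the one-step bound
$$\|\theta^{t+1}-\theta^*\|\le\frac{\tau_u-\tau_\ell}{\tau_u+\tau_\ell}\|\theta^t-\theta^*\|+\eta\,\|g(\theta^t)-\nabla\mathcal R(\theta^t)\|.$$
By the first claim and a union bound, the last norm is at most $C\Gamma(\sigma_0+\sigma_1\|\theta^t-\theta^*\|)$ at every step. If $C\Gamma\sigma_1\le\tau_\ell/2$, the contraction factor is at most $\tau_u/(\tau_u+\tau_\ell)$. Summing the geometric series completes the proof. $\square$
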